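# MINIMAX RATES FOR A COEFFICIENT SHARED ACROSS QUANTILE LEVELS, WITH HIGH-DIMENSIONAL CONTROLS AND A KNOWN PROPENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much is gained in sparse quantile regression when a covariate has the same coefficient at $K$ quantile levels. We assume a sub-Gaussian design in which the conditional mean of that covariate given the others is known, as in a randomized experiment. The conditional distribution function of the response has $m\ge2$ bounded derivatives, and its density is bounded below at the modeled quantiles. The errors may be heteroscedastic, and no beta-min condition is imposed. Let $\sigma^2=s\log p/n$, where $s$ is the sparsity, and suppose that $K\le n\le p$, $s\le p^{1/2-\epsilon}$ and $\sigma^2\le(\log n)^{-3}$. For every grid of levels, the minimax error is at least of order $n^{-1/2}$ plus the $m$th-power error with which the grid quantizes a normal variable of scale proportional to $\sigma$. A cross-fitted estimator attains a bound of the same form whenever that quantization error is below a small multiple of $\sigma^m$. For the best placement of $K\ge m$ levels, the minimax rate is $n^{-1/2}+(\sigma/K)^m$. Root-$n$ estimation is then possible exactly when $s\log p=O(K^2n^{1-1/m})$, and the estimator is asymptotically normal under the corresponding little-$o$ condition. Without sharing, $s\log p=O(\sqrt n)$ is in general necessary, even if every conditional quantile is sparse and linear.

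*Key words and phrases:* Fused coefficients, high dimensional data, minimax rate, quantile regression, quantization, uniform inference.

## 1. Introduction

Quantile regression is usually fitted at several levels, and a covariate often has the same effect, possibly zero, at neighboring ones. Park, He and Zhou (2017) exploit this in high dimensions. Their Dantzig-type estimator selects covariates and fuses coefficients across a growing number of levels. They prove asymptotic normality of the refitted coefficients under beta-min conditions and a sample size exceeding a high power of the model size. They leave distribution theory without a beta-min condition as an open problem. Behind it lies a more basic question: what can be learned from $K$ levels that cannot be learned from one?

Work on common slopes, such as Zou and Yuan (2008) and Jiang, Wang and Bondell (2013), measures the gain by the asymptotic variance. In high dimensions the harder obstacle is the bias left by estimating the other coefficients. Debiased and orthogonal-score methods for quantile regression are developed by Zhao, Kolar and Liu (2014), Belloni, Chernozhukov and Kato (2015, 2019), Bradic and Kolar (2017), Giessing and Wang (2023), and Sun and Xia (2025). Jacobson, Ham and Sherwood (2026) test hypotheses over a set of levels under heteroscedasticity, with a beta-min condition on the nuisance coefficients. As far as we know, all of these guarantees require the sparsity $s$ to be of smaller order than $\sqrt n$.

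In mean regression, the restriction $s\log p=O(\sqrt n)$ comes from not knowing the design (Cai and Guo (2017)). It disappears when the design covariance is known (Javanmard and Montanari (2018)) or the covariate of interest is randomized (Wager et al. (2016)). For quantiles, randomization is not enough. Nuisance coefficients too small to detect act as extra noise with standard deviation of order $\sigma=(s\log p/n)^{1/2}$. Such noise leaves means unchanged but moves quantiles.

We show that sharing a coefficient across levels overcomes this obstacle when the conditional mean of the covariate is known. Under the conditions of Section 3, with $m$ bounded derivatives of the conditional distribution function, the best grid of $K\ge m$ levels has minimax rate

$$
\frac1{\sqrt n}+\Big(\frac{s\log p}{nK^2}\Big)^{m/2}. \tag{1.1}
$$

The case $m=2$ is the density condition of Park, He and Zhou (2017). There, $K$ levels raise the largest admissible order of $s\log p$ to $K^2\sqrt n$. With smoother distributions a fixed number of levels changes the exponent: four derivatives and four levels allow $n^{3/4}$.

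The rate (1.1) comes from bounds for general grids, which identify the nuisance bias with a Gaussian quantization error. The lower bounds apply to all estimators. We also obtain asymptotically exact confidence intervals without a beta-min condition. This answers the open problem for one fused coefficient in a random design with known propensity; we do not treat fixed designs.

Several ingredients are borrowed. Our score is the one that Belloni, Chernozhukov and Kato (2015) use for homoscedastic errors, combined with cross-fitting (Chernozhukov et al. (2018)) and convolution smoothing (Fernandes, Guerre and Horta (2021)). The lower bounds hide a sparse signal as in Ingster, Tsybakov and Verzelen (2010). Mackey, Syrgkanis and Zadik (2018) obtain higher-order bias reduction in mean regression by a different mechanism, non-normality of the treatment residual. Volgushev, Chao and Cheng (2019) study how many levels are needed to interpolate a quantile process. Hypotheses on a whole interval of levels are studied by Park and He (2017) and, with knockoffs, by Lee et al. (2025). What is new here is the dependence of the minimax bias on the grid, and the least favorable distributions that establish it.

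Section 2 gives the model and the estimator, and Section 3 the bounds for general grids. Section 4 describes the implementation. Section 5 treats optimal and equally spaced grids, and Section 6 treats confidence intervals. Section 7 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Model and Method

We observe $n$ independent copies of $(Y,D,Z)$, where $D$ is the scalar covariate of interest and $Z\in\mathbb R^p$. Let $X=(1,D,Z^T)^T$, and let $F(\cdot\mid D,Z)$ and $f(\cdot\mid D,Z)$ be the conditional distribution function and density of $Y$. For a grid $\mathcal T=\{\tau_1<\dots<\tau_K\}$, the model is

$$
F(\alpha_k+\theta D+Z^T\beta_k\mid D,Z)=\tau_k,\qquad \|\beta_k\|_0\le s\qquad(k=1,\dots,K). \tag{2.1}
$$

The target is the shared coefficient $\theta$. The vectors $\beta_k$ and their supports may vary with $k$, and quantiles at other levels need not be linear. The value $\theta=0$ says that $D$ is inactive at all $K$ levels.

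Let $\pi(Z)=E(D\mid Z)$, which we call the propensity, and let $V=D-\pi(Z)$. Choose an *anchor* level $\tau\in\mathcal T$. Taking $n$ even for convenience, split the sample into halves. On each half $I$, compute the pilot estimator of Belloni and Chernozhukov (2011),

$$
\tilde\gamma=(\tilde\alpha,\tilde\theta,\tilde\beta^T)^T\in\arg\min_\gamma\ \frac2n\sum_{i\in I}\rho_\tau(Y_i-X_i^T\gamma)+\lambda\|\gamma\|_1, \tag{2.2}
$$

where $\rho_\tau(t)=t(\tau-1\{t\le0\})$. Let $\tilde\gamma_{(i)}$ be the pilot from the half that does not contain $i$. With $\sigma=(s\log p/n)^{1/2}$, define

$$
S(t)=\frac1n\sum_{i=1}^nV_i\left[\tau-\Phi\left(\frac{X_i^T\tilde\gamma_{(i)}+(t-\tilde\theta_{(i)})V_i-Y_i}{\sigma}\right)\right]. \tag{2.3}
$$

Unless all $V_i$ vanish, $S$ is continuous, strictly decreasing and changes sign. The estimator $\hat\theta$ is its root.

### 2.1. Notations

Throughout, $N$ is an independent standard normal variable, with distribution function $\Phi$ and density $\phi$. For $u\in\mathbb R$, let $d_r(u)$ be the distance from $u$ to the $r$th nearest point of $\mathcal T$. The positive constants $c$ and $C$ may change from line to line, while subscripted constants are fixed. Unless stated otherwise, constants depend only on $m$, $L$ and $\eta$ below, and statements hold for all $n$ beyond a threshold with the same dependence. We write $a\asymp b$ if $cb\le a\le Cb$.

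## 3. Theoretical Properties

Fix an integer $m\ge2$, a number $\eta\in(0,1/4]$, and a constant $L$ that is sufficiently large in terms of $m$ and $\eta$.

**Condition 1.** [On the conditional distribution] The function $F(\cdot\mid D,Z)$ has $m$ continuous derivatives, each bounded by $L$ in absolute value. The density is at least $1/L$ at each of the $K$ quantiles in (2.1).

**Condition 2.** [On the design] The function $\pi$ is known, $|D|\le1$, and $EV^2\ge1/L$. Every unit vector $\delta$ satisfies $E(X^T\delta)^2\ge1/L$ and $E\exp\{(X^T\delta)^2/L^2\}\le2$.

**Condition 3.** [On the dimensions] We have $\mathcal T\subset[\eta,1-\eta]$, $K\le n\le p$, $1\le s^2\le p^{1-\eta}$, and $s\log p\le n/(\log n)^3$.

Condition 1 lets the error density depend on all covariates in an unknown way. The distribution of $Z$ need not be known. The restriction $s^2\le p^{1-\eta}$ is used only for the lower bounds.

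Let $\mathcal P(\mathcal T)$ be the class of distributions satisfying (2.1) and Conditions 1 and 2. The minimax error is

$$
R(\mathcal T)=\inf\Big\{r>0:\ \text{some estimator }\check\theta\text{ has }\sup_{P\in\mathcal P(\mathcal T)}P(|\check\theta-\theta|>r)\le0.05\Big\},
$$

where estimators may use $\pi$. We say that root-$n$ estimation is possible if $R(\mathcal T)=O(n^{-1/2})$.

### 3.1. Main results

In (2.2), take $\lambda=C_\lambda(\log p/n)^{1/2}$ for a sufficiently large fixed constant $C_\lambda$.

**Theorem 1.** *Suppose that (2.1) and Conditions 1–3 hold. There is a constant $C_1\ge1$ such that, with*

$$
B(\tau)=\min_{1\le r\le K\wedge m}E\big[d_r(\tau+C_1\sigma N)^r\big],
$$

*every $x\in[1,n/\log n]$ satisfies*

$$
P\Big[|\hat\theta-\theta|\le C\big\{\sqrt{x/n}+B(\tau)\big\}\Big]\ge1-4e^{-x}-2/p .
$$

The mechanism is interpolation. Given $Z$, the conditional distribution functions of $Y-\theta D$ for different values of $D$ meet at $K$ points. The bias of (2.3) depends only on their differences near the pilot quantile, and a smooth function with $r$ nearby zeros is small to order $r$. The locations of those zeros never have to be estimated.

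Now define

$$
\Psi(x)=\min_{\tau\in\mathcal T}E\big[\operatorname{dist}(\tau+xN,\mathcal T)^m\big]. \tag{3.1}
$$

This is the $m$th-power error made by rounding to the grid a normal variable with standard deviation $x$, centered at the most favorable level.

**Theorem 2.** *There are positive constants $c_0$, $c_1$ and $C_0$ such that the following hold for every grid satisfying Condition 3.*

*(a) $R(\mathcal T)\ge c\{n^{-1/2}+\Psi(c_0\sigma)\}$. This remains true if it is known that $D$ is Bernoulli$(1/2)$ and independent of $Z\sim N(0,I_p)$.*

*(b) If $\Psi(C_0\sigma)\le c_1\sigma^m$, then $R(\mathcal T)\le C\{n^{-1/2}+\Psi(C_0\sigma)\}$. This bound is attained by $\hat\theta$, anchored at a minimizer in the definition of $\Psi(C_0\sigma)$.*

Suppose that $\sqrt n\,\sigma^m\to\infty$, which for $m=2$ means $s\log p\gg\sqrt n$. Then, for an arbitrary grid, root-$n$ estimation is possible if $\Psi(C_0\sigma)=O(n^{-1/2})$, and only if $\Psi(c_0\sigma)=O(n^{-1/2})$. The two criteria differ only by a constant factor in the normal scale.

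One of the two hypotheses in the proof of (a) has $\theta=0$. The lower bound therefore also applies to deciding whether $D$ belongs in the model.

**Remark 1.** The propensity can be estimated along with the pilot. If the estimate is bounded by one and has $L_2$ error at most $\delta_n$, Theorem 1 holds with $B(\tau)+\sigma\delta_n$ in place of $B(\tau)$. A root-$n$ consistent estimate therefore does not affect the rate.

The next result shows that the gain comes from sharing. Linearity and smoothness alone do not provide it.

**Proposition 1.** *Suppose that Condition 3 holds, with the design of Theorem 2(a). Consider the model $Y=Z^T\beta+(a+bD)N$, with $\|\beta\|_0\le s$ and $a,b\in[1/2,2]$. For fixed $\tau\ne1/2$, the minimax error for the $\tau$th quantile coefficient $b\Phi^{-1}(\tau)$ of $D$ is at least $c|\Phi^{-1}(\tau)|\,\sigma^2$.*

## 4. Implementation

Suppose that interest centers on a level $\tau_0\in[2\eta,1-2\eta]$, and that an upper bound $s$ on the sparsity is available.

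**Step 1. Specify the levels.** Take

$$
\tau_k=\tau_0+\sigma\log\frac{k}{K+1-k}\qquad(k=1,\dots,K), \tag{4.1}
$$

with anchor $\tau=\tau_{\lceil K/2\rceil}$. These levels lie in $[\eta,1-\eta]$, since $\sigma\log K\to0$.

**Step 2. Obtain the pilots.** Solve the linear program (2.2) on each half of the sample.

**Step 3. Solve the score equation.** Find the root of (2.3) by bisection. For confidence level $1-\alpha$, report the interval

$$
\mathcal I=\Big\{t:\ \sqrt n\,|S(t)|\le\Phi^{-1}(1-\alpha/2)\Big(\tau(1-\tau)\frac1n\sum_iV_i^2\Big)^{1/2}\Big\}. \tag{4.2}
$$

No conditional density or inverse Hessian is estimated. The grid is part of the model, since it states where the coefficient is assumed constant. When the aim is to test that $D$ is inactive on the grid, constancy holds automatically under the null hypothesis.

## 5. Theoretical Properties (continued)

Let $R_K$ be the infimum of $R(\mathcal T)$ over grids of $K$ levels in $[\eta,1-\eta]$.

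**Theorem 3.** *Suppose that Condition 3 holds.*

*(a) If $K\ge m$, then*

$$
R_K\asymp n^{-1/2}+(\sigma/K)^m .
$$

*In particular, $R_K=O(n^{-1/2})$ if and only if $s\log p=O(K^2n^{1-1/m})$.*

*(b) If $K<m$, then*

$$
c\big\{n^{-1/2}+\sigma^{K+2(m-K)/(2m-1)}\big\}\le R_K\le C\big\{n^{-1/2}+\sigma^K\big\}.
$$

*The procedure of Section 4 attains both upper bounds.*

The factor $K^{-m}$ is the classical order of the optimal quantization error (Graf and Luschgy (2000)). The bounds in (b) do not match. However, the exponent on the left is smaller than both $m$ and $K+1$. Hence, when $\sigma^m\ge n^{-1/2}$, exactly $m$ levels are needed to reach the rate $\sigma^m$.

**Remark 2.** The order $\sigma^K$ in (b) is exact if only the accuracy of the pilot is known, in the spirit of Balakrishnan, Kennedy and Wasserman (2023). Let $n^{-1/2}\le\sigma\le(\log n)^{-3/2}$ and $p\ge n^3$. Replace sparsity by the assumption that the coefficient vector at the anchor is within distance $\sigma$ of a given pilot. Then, for $K<m$ and any grid, the minimax error for the least favorable pilot is at least $c\sigma^K$.

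**Theorem 4.** *Suppose that Condition 3 holds and that $K\ge m$ levels are equally spaced at distance $\Delta$. If $\Delta\le\sigma$, then*

$$
c\big\{n^{-1/2}+\Delta^m+\sigma^me^{-CK^2\Delta^2/\sigma^2}\big\}\le R(\mathcal T)\le C\big\{n^{-1/2}+\Delta^m+\sigma^me^{-cK^2\Delta^2/\sigma^2}\big\}.
$$

*If $\Delta>\sigma$, then $R(\mathcal T)\ge c\sigma^m$.*

The term $\Delta^m$ is the cost of the gaps, and the exponential term is the cost of covering too short a range. Placement can matter by a power of $n$. Take $m=2$ and $s\log p=n^{0.6}$. An equally spaced grid over a fixed range needs $K$ of order $n^{1/4}$ for root-$n$ estimation, whereas the grid (4.1) needs only order $n^{1/20}$.

## 6. Inference Without a Beta-Min Condition

Let $q$ be the conditional quantile of $Y$ at the anchor level, and let $J=E\{V^2f(q\mid D,Z)\}$.

**Theorem 5.** *Suppose that Condition 3 holds and $\sqrt nB(\tau)\to0$. Then, uniformly over $\mathcal P(\mathcal T)$,*

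$$
\frac{J\sqrt n\,(\hat\theta-\theta)}{\{\tau(1-\tau)EV^2\}^{1/2}}\to^dN(0,1).
$$

*The interval (4.2) has coverage tending to $1-\alpha$ and length $O_p(n^{-1/2})$. For the grid (4.1), the condition on $B(\tau)$ holds if*

$$
s\log p=o\big(K^2n^{1-1/(K\wedge m)}\big).
$$

For $K\ge m$, Theorem 3 shows that this order cannot be increased by any estimator or any placement of the levels.

**Remark 3.** Suppose that Condition 2 holds with each covariate in the role of $D$. The same pilots serve all covariates, so Theorem 1 with $x=2\log p$ applies simultaneously to all shared coefficients. Threshold the estimates at $C\{(\log p/n)^{1/2}+B(\tau)\}$. With probability $1-O(1/p)$, this discards every covariate that is inactive on the grid, and keeps every covariate whose shared coefficient exceeds twice the threshold in absolute value.

## 7. Conclusion

With a known propensity, constancy of a coefficient across nearby levels changes the rate at which it can be estimated. Undetectable nuisance signals blur the quantile level by an amount of order $(s\log p/n)^{1/2}$. For sufficiently fine grids, the remaining bias is governed by how well the grid resolves that blur.

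We have not determined the exact rate in the sparse model for $K<m$, or for grids too coarse for the upper bounds of Theorems 2–4. We also make no claim that the variance in Theorem 5 is efficient.

## Supplementary Materials

### S1. The pilot

Let $\gamma$ be the true coefficient vector at the anchor, so that $q=X^T\gamma$. The following rate is due to Belloni and Chernozhukov (2011). We give a proof under our conditions, using the convexity argument of van de Geer (2008).

**Lemma 1.** *Each pilot satisfies $\|\tilde\gamma-\gamma\|_2\le C\sigma$ with probability at least $1-1/p$.*

*Proof.* Let $M_n(\delta)$ be the empirical check loss at $\gamma+\delta$ minus that at $\gamma$, and let $M=EM_n$. Conditions 1 and 2 give

$$
M(\delta)=E\int_0^{X^T\delta}\{F(q+t\mid D,Z)-\tau\}\,dt\ge\frac{E(X^T\delta)^2}{2L}-\frac{L\,E|X^T\delta|^3}{6}\ge c_2\|\delta\|_2^2
$$

for $\|\delta\|_2\le c$. Put

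$$
s'=s+2,\qquad r=4\lambda\sqrt{s'}/c_2,\qquad A=4\sqrt{s'}\,r,\qquad U=\sup_{\|\delta\|_1\le A}|M_n(\delta)-M(\delta)|.
$$

Note that $r\asymp\sigma\to0$. With independent random signs $\epsilon_i$, symmetrization and contraction (Ledoux and Talagrand (1991), Theorem 4.12) give, for $t>0$,

$$
Ee^{tU}\le E\exp\Big(4tA\Big\|\frac2n\sum_{i\in I}\epsilon_iX_i\Big\|_\infty\Big)\le2(p+2)e^{Ct^2A^2/n}.
$$

Thus $U\le\lambda\sqrt{s'}\,r$ with probability at least $1-1/p$, if $C_\lambda$ is large.

On this event, suppose that $\tilde\gamma-\gamma$ lies outside $\{\|\delta\|_2\le r,\ \|\delta\|_1\le A\}$. By convexity, some boundary point $\delta$ of that set has penalized loss no larger than at zero. Since $\|\gamma+\delta\|_1-\|\gamma\|_1\ge\|\delta\|_1-2\sqrt{s'}\,r$, we obtain

$$
c_2\|\delta\|_2^2+\lambda\|\delta\|_1\le3\lambda\sqrt{s'}\,r .
$$

Then $\|\delta\|_2<r$ and $\|\delta\|_1<A$, a contradiction. ∎

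### S2. Proofs of Theorems 1 and 5

Condition on a pilot satisfying the bound of Lemma 1. Let $\bar S(t)$ be the conditional expectation of a summand of (2.3) from the other half.

**Lemma 2.** *We have*

$$
|\bar S(\theta)|\le C\{B(\tau)+1/n\},\qquad |\bar S(\theta+v)-\bar S(\theta)+Jv|\le C|v|(\sigma+|v|).
$$

*Proof.* Write $g_k=\alpha_k+Z^T\beta_k$, and let $g$ be this function at the anchor. Then

$$
X^T\tilde\gamma+(\theta-\tilde\theta)V=q+e,\qquad e=\tilde\alpha+Z^T\tilde\beta-(\theta-\tilde\theta)\pi(Z)-g .
$$

The error $e$ depends on $Z$ alone, and Condition 2 gives $E\exp\{e^2/(C\sigma)^2\}\le2$. Moreover,

$$
\bar S(\theta+v)=E\big[V\{\tau-F(q+e+\sigma N+vV\mid D,Z)\}\big].
$$

The derivative in $v$ is $-J+O(\sigma+|v|)$, because $f$ is Lipschitz. This proves the second claim.

For the first claim, define

$$
G(y)=F(\theta D+y\mid D,Z),\qquad \bar G(y)=E\{G(y)\mid Z\},\qquad \Lambda=G-\bar G,
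$$

and put $Y^\circ=g+e+\sigma N$. Since $E(V\mid Z,N)=0$,

$$
\bar S(\theta)=-E\{V\Lambda(Y^\circ)\}. \tag{S.1}
$$

By (2.1), $\bar G(g_k)=\tau_k$ and $\Lambda(g_k)=0$ for every $k$.

Let $a_1=1/(2L^2)$ and $a_2=a_1/(4L^2)$. On $[g-a_1,g+a_1]$ we have $1/(2L)\le\bar G'\le L$. Fix $r\le K\wedge m$. We claim that

$$
|\Lambda(y)|\le C\,d_r(\bar G(y))^r\qquad\text{whenever }|y-g|\le a_2. \tag{S.2}
$$

Put $u=\bar G(y)$, so that $|u-\tau|\le a_1/(4L)$. If $d_r(u)\ge a_1/(4L)$, then (S.2) follows from $|\Lambda|\le1$. Otherwise the $r$ levels nearest to $u$ lie within $a_1/(2L)$ of $\tau$. The corresponding $g_k$ then lie in $[g-a_1,g+a_1]$ and satisfy $|y-g_k|\le2Ld_r(u)$. They are distinct zeros of $\Lambda$, and $|\Lambda^{(r)}|\le2L$. The remainder formula for Lagrange interpolation gives (S.2).

Given $Z$, and on the event $|Y^\circ-g|\le a_2$, the variable $\bar G(Y^\circ)$ has density at $u=\bar G(y)$ at most

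$$
\frac{2L}\sigma\,\phi\Big(\frac{y-g-e}\sigma\Big)\le\frac C\sigma\exp\Big\{-\frac{\varepsilon(u-\tau)^2}{4L^2\sigma^2}+\frac{\varepsilon e^2}{2\sigma^2}\Big\}
$$

for any $\varepsilon\in(0,1]$. Here we used $(y-g-e)^2\ge\varepsilon\{(y-g)^2/2-e^2\}$ and $|u-\tau|\le L|y-g|$.

Choose a constant $\varepsilon$ so small that $E\exp\{\varepsilon e^2/(2\sigma^2)\}\le2$, and set $C_1^2=2L^2/\varepsilon$. Integrating over $Z$ in (S.1) and using (S.2) gives

$$
|\bar S(\theta)|\le C\,E\big[d_r(\tau+C_1\sigma N)^r\big]+2P(|e+\sigma N|>a_2).
$$

The last term is at most $Ce^{-c/\sigma^2}\le C/n$. ∎

**Proof of Theorem 1.** Since $d_1(u)\le|u-\tau|$, we have $B(\tau)\le C\sigma$. Also $J\ge L^{-2}$. Let $v=C\{B(\tau)+\sqrt{x/n}\}$ with $C$ large, and note that $v\to0$ uniformly. By Lemma 2,

$$
\bar S(\theta+v)\le-Jv/2,\qquad \bar S(\theta-v)\ge Jv/2 .
$$

The summands of (2.3) are bounded by 2. Apply Hoeffding's inequality at these two points on each half, conditionally on the other half. With the stated probability, $S(\theta+v)<0<S(\theta-v)$, and hence $|\hat\theta-\theta|\le v$. ∎

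**Proof of Remark 1.** Replace $\pi$ by its estimate $\tilde\pi$ in $V$ and $e$. The bound $J\ge L^{-2}$ still holds. The right side of (S.1) gains the term $E[(\pi-\tilde\pi)\{\tau-\bar G(Y^\circ)\}]$, whose absolute value is at most $C\delta_n\sigma$ by the Cauchy–Schwarz inequality. The rest of the proof is unchanged. ∎

**Proof of Theorem 5.** Consider any sequence of distributions in the class and any bounded sequence $v_n$. Let

$$
\xi_n=n^{-1/2}\sum_iV_i(\tau-1\{Y_i\le q_i\}).
$$

Given a pilot satisfying the bound of Lemma 1, a summand of $S(\theta+v_n/\sqrt n)$ differs from $V(\tau-1\{Y\le q\})$ by a variable whose second moment is at most

$$
4L\,E|e+\sigma N+v_nV/\sqrt n|\to0 .
$$

Lemma 2 and Chebyshev's inequality on each half therefore give

$$
\sqrt n\,S(\theta+v_n/\sqrt n)=\xi_n-Jv_n+o_p(1). \tag{S.3}
$$

The summands of $\xi_n$ are bounded and centered, with variance $\tau(1-\tau)EV^2\ge c$, so the Lindeberg theorem applies. The event $\sqrt n(\hat\theta-\theta)\le v_n$ is the event that the left side of (S.3) is nonpositive. This proves asymptotic normality.

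Taking $v_n=0$ gives the coverage. Taking $v_n=\pm v$ with $v$ large, and using monotonicity of $S$, gives the length. The last assertion follows from (S.8) below. ∎

### S3. Grids and the proof of Theorem 2(b)

If an open interval $I$ of length $\ell$ contains at most $k$ levels, then

$$
\int_Id_1(u)^m\,du\ge c\,\frac{\ell^{m+1}}{(k+1)^m}. \tag{S.4}
$$

Indeed, the levels cut $I$ into at most $k+1$ pieces. A piece of length $\ell_i$ contributes at least $c\ell_i^{m+1}$, and Jensen's inequality gives the bound.

**Lemma 3.** *If $K\ge m$ and $d_m(\tau)\le Ax$, then*

$$
E\big[d_m(\tau+xN)^m\big]\le Ce^{A^2/36}\,E\big[d_1(\tau+3xN)^m\big].
$$

*Proof.* Let $I_u$ be the open interval with center $u$ and length $d_m(u)$. It contains fewer than $m$ levels, so (S.4) gives

$$
d_m(u)^m\le\frac{C}{d_m(u)}\int_{I_u}d_1(v)^m\,dv. \tag{S.5}
$$

The function $d_m$ is 1-Lipschitz. Thus $v\in I_u$ implies $d_m(u)/2\le d_m(v)\le3d_m(u)/2$. It follows that $\int1\{v\in I_u\}\,d_m(u)^{-1}du\le3$ for every $v$.

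Also, $v\in I_u$ implies $|v-\tau|\le\frac32|u-\tau|+Ax/2$, and hence

$$
e^{-(u-\tau)^2/(2x^2)}\le e^{A^2/36}\,e^{-(v-\tau)^2/(18x^2)}.
$$

Integrate (S.5) against the density of $\tau+xN$ and interchange the integrals. ∎

**Proof of Theorem 2(b).** Set $C_0=3C_1$, and let $\tau$ attain $\Psi(C_0\sigma)$. If fewer than $m$ levels were within $C_0\sigma$ of $\tau$, then (S.4) would give $\Psi(C_0\sigma)\ge c\sigma^m$. This is excluded when $c_1$ is small. Lemma 3 with $x=C_1\sigma$ and $A=3$ now gives $B(\tau)\le C\Psi(C_0\sigma)$. Apply Theorem 1 with $x=5$. ∎

### S4. Lower bounds

In this section $D$ is Bernoulli$(1/2)$ and independent of $Z\sim N(0,I_p)$. Let $\nu=\kappa\sigma$, where $\kappa\in(0,1]$ is a small constant fixed in the proof of Lemma 5. The constants in bounds expressed in terms of $\nu$ do not depend on $\kappa$. Let $W\sim N(0,\nu^2)$, with density $\phi_\nu$.

Given conditional densities $f(y\mid d,w)$, define

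$$
\bar f(y\mid d)=Ef(y\mid d,W),\qquad \chi^2=\frac12\sum_{d=0}^1\int\frac{\operatorname{Var}f(y\mid d,W)}{\bar f(y\mid d)}\,dy .
$$

Under $P_0$, let $Y$ have conditional density $\bar f(\cdot\mid D)$. For a set $A\subset\{1,\dots,p\}$ of size $s$, put $W_A=\nu s^{-1/2}\sum_{j\in A}Z_j$. Under $P_A$, let $Y$ have conditional density $f(\cdot\mid D,W_A)$. Let $\bar P$ be the average of $P_A^{\otimes n}$ over $A$.

**Lemma 4.** *The chi-square divergence of $\bar P$ from $P_0^{\otimes n}$ is at most $\exp\{(s^2/p)e^{n\chi^2/s}\}-1$. Under Condition 3 it tends to zero if $\chi^2\le\eta\sigma^2/2$.*

*Proof.* Under $P_0$, $(D,Y)$ is independent of $Z$. The variables $W_A$ and $W_{A'}$ are jointly normal with correlation $\varrho=|A\cap A'|/s\ge0$. The Hermite expansion gives $\operatorname{Cov}\{l(W_A),l(W_{A'})\}\le\varrho\operatorname{Var}l(W)$ for every square-integrable $l$. Applying this for each $(d,y)$ gives

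$$
E_0\Big[\frac{dP_A}{dP_0}\frac{dP_{A'}}{dP_0}\Big]\le1+\varrho\chi^2 .
$$

One plus the divergence is therefore at most $E\exp(n\chi^2|A\cap A'|/s)$, with $A$ and $A'$ independent and uniform. The hypergeometric moment generating function is bounded by the binomial one (Hoeffding (1963), Theorem 4), which proves the first claim. For the second, $(s^2/p)e^{n\chi^2/s}\le p^{-\eta/2}$. ∎

**Proof of Proposition 1.** Let $f(\cdot\mid d,w)$ be the $N(w,(1+d)^2)$ density. Then $\chi^2=(\nu^2+\nu^2/4)/2\le\nu^2$. Under $P_A$ we have $a=b=1$. Under $P_0$ we have $\beta=0$, $a=(1+\nu^2)^{1/2}$ and

$$
b=(4+\nu^2)^{1/2}-(1+\nu^2)^{1/2}=1-\nu^2/4+O(\nu^4).
$$

For $\kappa^2\le\eta/2$, Lemma 4 shows that the total variation distance between $\bar P$ and $P_0^{\otimes n}$ tends to zero. An estimator with error below half the difference of the two coefficients would distinguish them, which is impossible. ∎

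For the shared coefficient, we need a perturbation that preserves all $K$ quantiles given $W$, yet shifts all of them by exactly the same amount once $W$ is averaged out. The next lemma reduces this to finding a suitable weight function.

**Lemma 5.** *Let $0<\mu\le\nu$. Suppose that $h(t,w)$ is measurable and smooth in $t$, and satisfies:*

*(i) $h(t,w)=0$ if $t-w\in\mathcal T$ or $|w|>1$;*

*(ii) $Eh(t,W)=1$ for every $t$;*

*(iii) $\mu|\partial_t^lh|\le C$ for $0\le l\le m$;*

*(iv) $\mu^2\int_0^1\{h^2+(\partial_th)^2\}\,dt\le C\nu^2$ for every $w$.*

*Then $R(\mathcal T)\ge c\mu$.*

*Proof.* Fix a distribution function $F_*$ with $F_*(t)=t$ on $[\eta/2,1-\eta/2]$. Choose its density $f_*$ to be smooth and positive, and exactly exponential outside a compact set. Then $\log f_*$ is Lipschitz and each derivative of $f_*$ is bounded. Let $\bar F(t)=EF_*(t-W)$.

Fix a smooth function $\zeta$, supported in $[0,1]$ and equal to one on $[\eta/2,1-\eta/2]$. With $\vartheta=\varepsilon\mu$ for a small constant $\varepsilon$, put

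$$
\psi(t)=\zeta(t)\{\bar F(t-\vartheta)-\bar F(t)\},\qquad F(t\mid d,w)=F_*(t-w)+d\,\psi(t)h(t,w).
$$

We have $|\psi^{(l)}|\le C\varepsilon\mu$ for $l\le m$, so (iii) gives $|\partial_t^l(\psi h)|\le C\varepsilon$. The product $\psi h$ vanishes unless $t\in[0,1]$ and $|w|\le1$, and there $f_*(t-w)\ge c$. For small $\varepsilon$, therefore, $F(\cdot\mid d,w)$ is a distribution function with density at least $f_*(\cdot-w)/2$. Its first $m$ derivatives are bounded by $L$.

By (i), $F(\tau_k+w\mid d,w)=\tau_k$, and the density there is at least $1/2$. Hence every $P_A$ belongs to $\mathcal P(\mathcal T)$ and has $\theta=0$.

By (ii), the conditional distribution function under $P_0$ is $\bar F+d\psi$. The $\tau_k$th quantile $t_k$ of $\bar F$ is within $C\nu$ of $\tau_k$. Thus $\zeta=1$ near $t_k+\vartheta$, and

$$
(\bar F+\psi)(t_k+\vartheta)=\bar F(t_k)=\tau_k .
$$

The density at either conditional quantile is $\bar F'(t_k)\ge1/2$. Hence $P_0$ belongs to $\mathcal P(\mathcal T)$ and has $\theta=\vartheta$.

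Finally, $\bar f(t\mid d)\ge cf_*(t)$ and $|f_*(t-w)-f_*(t)|\le f_*(t)(e^{C|w|}-1)$. Bounding the variance by the second moment about $f_*(t)$, and using (iv), gives

$$
\chi^2\le C\,E(e^{C|W|}-1)^2+C\,E\int_0^1[\partial_t\{\psi(t)h(t,W)\}]^2dt\le C\kappa^2\sigma^2 .
$$

Fix $\kappa$ with $C\kappa^2\le\eta/2$. By Lemma 4, the total variation distance between $\bar P$ and $P_0^{\otimes n}$ tends to zero. An estimator with error less than $\vartheta/2$ with probability $0.95$ would give a test between them with both error probabilities at most $0.05$. Hence $R(\mathcal T)\ge\vartheta/2$. ∎

Below, $b$ is a fixed smooth probability density with compact support in $(0,1)$. The function $\omega\ge0$ is smooth, is supported in $[-1,1]$, and satisfies $\sum_{j\in\mathbb Z}\omega(t-j)=1$.

**Proof of Theorem 2(a).** In the model $Y=\theta D+N$, the sample distributions for $\theta=0$ and $\theta=n^{-1/2}$ have Kullback–Leibler divergence $1/4$. Pinsker's inequality gives $R(\mathcal T)\ge n^{-1/2}/2$.

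*Step 1: bumps in the gaps.* For $i\in\mathbb Z$, the levels cut the cell $I_i=[i\nu,(i+1)\nu]$ into pieces. On each piece $[v,v+\ell]$, place the bump $\ell^mb((u-v)/\ell)$. Let $b_i$ be the sum of these bumps, and let $A_i=\int b_i$.

The function $b_i$ vanishes on $\mathcal T$, and $|b_i^{(l)}|\le C\nu^{m-l}$ for $l\le m$. Moreover,

$$
\int_{I_i}\{d_1(u)\wedge\nu\}^m\,du\le A_i\le\nu^{m+1}. \tag{S.6}
$$

To see the first inequality, note that $A_i$ is the sum of $\ell^{m+1}$ over the pieces. Each piece either is the whole cell or has a level as an endpoint, so $d_1\wedge\nu\le\ell$ on it.

*Step 2: choosing a cell for each location.* Define

$$
\mu_j=\nu^{-1}\max_iA_ie^{-(i-j)^2},\qquad \mu=\inf_j\mu_j\le\nu^m,
$$

and let $i(j)$ attain the maximum. We claim that

$$
\mu\ge c\,\Psi(\nu/2). \tag{S.7}
$$

If $I_j$ contains no level, then $\mu_j=\nu^m$, while $\Psi(\nu/2)\le C\nu^m$ always holds. Otherwise choose $\tau\in\mathcal T\cap I_j$. For $u\in I_i$,

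$$
(|i-j|-1)_+\,\nu\le|u-\tau|\le(|i-j|+1)\nu,
$$

and consequently $d_1(u)\le(|i-j|+1)\{d_1(u)\wedge\nu\}$. By (S.6),

$$
\Psi(\nu/2)\le\frac C\nu\sum_iA_i(|i-j|+1)^me^{-2(|i-j|-1)_+^2}\le C\mu_j\sum_{l\ge0}(l+1)^me^{l^2-2(l-1)_+^2}\le C\mu_j .
$$

This proves (S.7). If $\mu<1/n$, the theorem now follows from the $n^{-1/2}$ bound. Assume that $\mu\ge1/n$.

*Step 3: the weight function.* Set

$$
h(t,w)=\sum_j\omega(t/\nu-j)\,\frac{b_{i(j)}(t-w)}{A_{i(j)}\,\phi_\nu(w)} .
$$

This function vanishes when $t-w\in\mathcal T$, and integrating it against $\phi_\nu$ gives (ii).

On the support of the $j$th term, $|w|\le(|i(j)-j|+2)\nu$. Since $1/n\le\mu_j\le e^{-(i(j)-j)^2}$, this is at most $(\sqrt{\log n}+2)\nu\le1$. Thus (i) holds.

On the same support, $1/\phi_\nu(w)\le C\nu e^{(i(j)-j)^2}$, so $A_{i(j)}\phi_\nu(w)\ge c\mu_j\ge c\mu$. At most two terms are nonzero at any $t$. Leibniz's rule gives

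$$
\mu|\partial_t^lh|\le C\nu^{m-l}\qquad(0\le l\le m).
$$

Since $m\ge2$, this implies (iii) and (iv). Lemma 5 and (S.7) finish the proof, with $c_0=\kappa/2$. ∎

### S5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** *Upper bounds.* Let $r=K\wedge m$, and consider the grid (4.1). We claim that

$$
d_r(\tau_0+\sigma z)\le C\sigma e^{|z|}/K\qquad(z\in\mathbb R).
$$

If $K+1<4r$, this follows from $d_r(\tau_0+\sigma z)\le\sigma\{|z|+\log(4r)\}$.

Otherwise take $z\ge0$ by symmetry, and put $v=e^z/(1+e^z)$. The interval $[v-r/(K+1),v]$ lies in $[1/4,v]$ and contains at least $r$ of the points $k/(K+1)$. On this interval the logit function has derivative at most $8e^z$, which proves the claim.

The anchor is within $\sigma\log2$ of $\tau_0$. Therefore

$$
B(\tau)\le C(\sigma/K)^r\,Ee^{rC_1|N|}\le C(\sigma/K)^{K\wedge m}. \tag{S.8}
$$

Theorem 1 gives both upper bounds.

*Lower bound in (a).* Applying (S.4) to $(\tau-x,\tau+x)$ shows that $\Psi(x)\ge c(x/K)^m$ for every grid of $K$ levels. Now use Theorem 2(a).

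*Lower bound in (b).* Fix any grid with $K<m$, and let $\ell\in[\nu,1]$. Define

$$
Q_j(u)=\prod_{k:\,|\tau_k-j\ell|\le2\ell}(u-\tau_k),
$$

a monic polynomial of degree $r_j\le K$. With $k_\nu(w)=\nu^{-1}b(w/\nu)$, set

$$
h(t,w)=\sum_j\omega(t/\ell-j)\,Q_j(t-w)\,\frac{k_\nu^{(r_j)}(w)}{r_j!\,\phi_\nu(w)},\qquad \mu=\nu^K\ell^{m-K}.
$$

The $j$th term vanishes unless $|t-j\ell|\le\ell$ and $|w|\le\nu$. If in addition $t-w=\tau_k$, then $\tau_k$ is a root of $Q_j$. This gives (i). Integration by parts gives $\int Q_j(t-w)k_\nu^{(r_j)}(w)\,dw=r_j!$, and hence (ii).

Since $|k_\nu^{(r_j)}/\phi_\nu|\le C\nu^{-r_j}$, we have $|\partial_t^lh|\le C(\ell/\nu)^K\ell^{-l}$. Thus $\mu|\partial_t^lh|\le C\ell^{m-l}$, which gives (iii).

If $t$ is farther than $3\ell$ from every level, then $h=k_\nu/\phi_\nu$, which is bounded and does not depend on $t$. The left side of (iv) is therefore at most $C(\ell^{2m-1}+\mu^2)$. Taking $\ell=\nu^{2/(2m-1)}$ gives (iv), and Lemma 5 gives the stated bound. ∎

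**Proof of Remark 2.** Use the last construction with $\ell=1$, so that $\mu=\nu^K$, and use sets $A$ of size $n$. Conditions (i)–(iii) hold, and the calculation in Lemma 5 gives $\chi^2\le C$. The divergence in Lemma 4 is then at most $\exp(Cn^2/p)-1$, which tends to zero. Under $P_0$ and every $P_A$, the coefficient vector at the anchor is within $C\nu$ of $(\tau,0,0)$, and $C\nu\le\sigma$ for small $\kappa$. The two values of $\theta$ differ by $\varepsilon\nu^K$. ∎

**Proof of Theorem 4.** Let $\Delta\le\sigma$, and use the anchor $\tau=\tau_{\lceil K/2\rceil}$. Then

$$
d_m(u)\le(m+1)\Delta+(|u-\tau|-K\Delta/2)_+ .
$$

For $a\ge0$ we have $E(|N|-a)_+^m\le Ce^{-a^2/2}$. Hence

$$
B(\tau)\le C\big\{\Delta^m+\sigma^me^{-cK^2\Delta^2/\sigma^2}\big\},
$$

and Theorem 1 gives the upper bound.

For the lower bounds, let $x=c_0\sigma$ and take any $\tau\in\mathcal T$. The interval $(\tau-x,\tau+x)$ contains at most $2x/\Delta+1$ levels, so (S.4) gives

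$$
E\big[d_1(\tau+xN)^m\big]\ge c(\Delta\wedge\sigma)^m .
$$

One end of the grid is within $K\Delta/2$ of $\tau$. The same expectation is therefore at least

$$
x^m\,P\{N>1+K\Delta/(2x)\}\ge c\sigma^me^{-CK^2\Delta^2/\sigma^2}.
$$

Theorem 2(a) completes the proof. ∎
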